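\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ein}{in}
\DeclareMathOperator{\eout}{out}

\begin{document}
\title{Polyhedral Incomparability of Stable Marriage\\ and Weighted Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the stable marriage problem is a bipartite graph on $n$ vertices in which every vertex ranks its neighbours, possibly with ties. Stable and super-stable matchings are generated by a small poset of rotations, and stable, super-stable and strongly stable matchings all have linear descriptions that resemble that of the assignment problem \cite{rothblum,hugarg,kunysz}. We prove that, in the sense of exact affine projections, neither stable marriage nor weighted matching is a special case of the other. We construct instances with strict lists of length at most three whose stable matching polytope is not a projection of a face of any perfect matching polytope (bipartite or not), generalised flow polyhedron or submodular flow polyhedron of size $2^{o(n)}$. This bound is optimal. Conversely, the assignment polytope, which is the strongly stable matching polytope under complete indifference, needs $2^{\Omega(\sqrt n)}$ inequalities in every extended formulation with two variables per inequality. Hence it is not a projection of a face of a stable or super-stable matching polytope of size $2^{o(\sqrt n)}$. We also show that if every closed subset of a poset of $N$ rotations gives a perfect matching of $K_{n,n}$, then at most $(O(\log N))^n$ different matchings arise. So a rotation poset for all strongly stable matchings, rather than for their equivalence classes, can need $2^{\Omega(n)}$ elements.
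\end{abstract}

\section{Introduction}
An instance of the stable marriage problem is a bipartite graph $G=(A\cup B,E)$ in which every vertex ranks its neighbours. The vertices of $A$ are men and those of $B$ are women. A ranking may contain ties, and any neighbour is better than being unmatched. A matching $M$ is \emph{weakly stable} if there is no edge outside $M$ whose two ends would both gain by taking it. It is \emph{strongly stable} if there is no such edge on which one end gains and the other does not lose, and \emph{super-stable} if there is none on which neither end loses \cite{irving}. Without ties the three notions agree, and $M$ is called \emph{stable}. The convex hulls of the incidence vectors of these matchings are denoted by $WSM(G)$, $SSM(G)$, $SUSM(G)$ and $SM(G)$, respectively.

There are two classical characterisations of the set of stable matchings. One is the rotation poset, whose closed subsets generate all of them \cite{irvingleather,gusfield}. The other is a linear system, which adds one inequality per edge to the constraints of bipartite matching \cite{vandevate,rothblum}. Hu and Garg \cite{hugarg} give characterisations of both kinds for super-stable matchings. For strongly stable matchings there is a linear system \cite{kunysz}, but the known poset \cite{kpg} describes only equivalence classes, and choosing within a class is a bipartite matching problem.

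In this paper we ask whether rotations and ordinary matchings can replace each other. Can gadgets turn the stable matchings of an instance into the perfect matchings, or the flows, of a larger graph? Can auxiliary agents or rotations simulate ties, so that strongly stable matchings become stable ones? These are precise forms of Knuth's question \cite{knuth} about a connection between stable marriage and the assignment problem. We say that a polyhedron $Q$ \emph{expresses} a polytope $P$ if $P$ is the image of a face of $Q$ under an affine map. This covers the usual gadget reductions, in which elements are added, deleted or forced, and the new weights are linear functions of the old ones. We put no limit on the time needed to find $Q$ or on the numbers that describe it. We answer both questions in the negative, without any complexity assumption. The results concern exact expression only, and say nothing about approximate or adaptive reductions.

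Our first and main result, Theorem~\ref{thm:main}, gives instances on $n$ vertices, with strict lists of length at most three, that need size $2^{\Omega(n)}$ in each of three models. The models are perfect matchings in general graphs, capacitated generalised flows, and submodular flows, which include matroid and polymatroid intersection. The bound is optimal up to the constant in the exponent. It cannot come from a lower bound on extension complexity: our polytopes have only $O(n)$ facets, while perfect matching polytopes have exponential extension complexity \cite{rothvoss}. Instead we show that, in each model, an edge direction can be assembled from pieces that have short descriptions, and that this is impossible when the precedences between rotations form an expander. The proof is in Section~\ref{sec:stable}.

Our second result, Theorem~\ref{thm:tvpi}, goes in the other direction. Under complete indifference the strongly stable matching polytope of $K_{n,n}$ is the assignment polytope. We prove that a system with two variables per inequality needs $2^{\Omega(\sqrt n)}$ inequalities to express it. The same bound follows for the size of a stable or super-stable instance that expresses it. We do not know whether $\sqrt n$ can be replaced by $n$ here. For posets in which every closed subset yields a perfect matching we obtain the tight bound $2^{\Theta(n)}$ (Theorem~\ref{thm:poset}). These results are in Section~\ref{sec:strong}.

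The two theorems also bear on linear programming. Programmes with at most two nonzero entries per row, or per column, can be solved in strongly polynomial time \cite{dadush}. The two classes are dual to each other, but our results show that neither can express the other with polynomial overhead.

\subsection{Related Works}
Irving and Leather \cite{irvingleather} proved that every finite poset is a rotation poset, and our instances use a simple version of their idea. Scott \cite{scott} gave a poset for super-stable matchings. Hu and Garg \cite{hugarg} gave a faster construction and described $SUSM(G)$. Karlin, Oveis Gharan and Weber \cite{kow} proved that an instance has $2^{O(n)}$ stable matchings, and the base was improved in \cite{palmer,kwy}. These bounds use the fact that a pair is created by at most one rotation. Lemma~\ref{lem:count} lets a pair return any number of times. Its proof borrows from Palmer and P\'alv\"olgyi \cite{palmer} the idea of revealing the positions of random agents.

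Fiorini and Pashkovich \cite{fp} proposed separating modelling tools such as flows, matchings and polymatroid intersection. They proved exponential lower bounds for uncapacitated flows. Our signatures extend their observation that a valid equation assigns a value to each node of the network. They asked for lower bounds against capacitated flows, and for bounds exponential in the dimension. For the polytopes they suggested, the first request is met by bounds on extension complexity \cite{fmptw,rothvoss}. Theorem~\ref{thm:main} meets both requests with a polytope that has a description of linear size. Grochow \cite{grochow} used extension complexity to rule out monotone projections of the permanent. That argument needs a hard target polytope and an easy host, so it does not cover stable matchings as a target or non-bipartite matchings as a host.

Raz and Wigderson \cite{rw} proved that monotone circuits for matching need linear depth, by reducing set disjointness to a game of Karchmer and Wigderson \cite{kw}. Theorem~\ref{thm:tvpi} uses their reduction. The new step is a protocol for this game built from any system with two variables per inequality and arbitrary real coefficients.

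\section{Preliminaries}
We first collect the known results that we use. A polyhedron counts as a face of itself. If an affine map sends $Q$ onto $P$, then the preimage of a face of $P$ is a face of $Q$. Hence the relation ``expresses'' is transitive. We write $\chi^M$ for the incidence vector of $M$, and $\delta(S)$ for the set of edges with exactly one end in $S$. A subset of a poset is \emph{closed} if it contains the predecessors of its elements. Logarithms are to base $2$.

\begin{thm}[\cite{gusfield,scott,hugarg}]\label{thm:rot}
If an instance with $m$ edges has a super-stable matching, then there are a poset $\Pi$ with $O(m)$ elements and vectors $x^0$ and $d_\rho$, $\rho\in\Pi$, such that the vectors $x^0+\sum_{\rho\in I}d_\rho$, with $I$ closed, are exactly the incidence vectors of the super-stable matchings.
\end{thm}

\begin{thm}[\cite{stanley}]\label{thm:order}
The convex hull of the incidence vectors of the closed subsets of a poset, called its order polytope, is described by $0\le z\le 1$ and $z_\rho\ge z_{\rho'}$ for $\rho\prec\rho'$.
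\end{thm}

\begin{thm}[\cite{edmonds}]\label{thm:edmonds}
The perfect matching polytope of a graph is described by $y\ge0$, $y(\delta(v))=1$ for every vertex $v$, and $y(\delta(S))\ge1$ for every vertex set $S$ of odd size.
\end{thm}

\begin{thm}[\cite{ks,razborov}]\label{thm:disj}
Two players who each hold a subset of $\{1,\dots,k\}$ must exchange $\Omega(k)$ bits to decide, with error at most $1/3$, whether the subsets are disjoint, even with shared randomness.
\end{thm}

The next statement follows from the expander mixing lemma; see \cite{hlw}.

\begin{thm}\label{thm:expander}
There is a constant $\Delta$ such that for all large $k$ some graph on $k$ vertices has all degrees between $1$ and $\Delta$, and has an edge between any two disjoint sets of at least $k/40$ vertices.
\end{thm}

Both of our lower bounds use the following elementary lemma. A coordinate \emph{occurs} in a vector if it is nonzero there.

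\begin{lem}\label{lem:circuit}
Consider a minimal linearly dependent family of vectors, each with at most two nonzero coordinates. The family can be ordered so that, for every prefix, at most four coordinates occur both in the prefix and after it.
\end{lem}
\begin{proof}
Suppose that there are $t$ vectors and that $c$ coordinates occur. The rank is $t-1$, so $t\le c+1$ and there are at most $2c+2$ occurrences. The dependency involves every vector, so each of the $c$ coordinates occurs at least twice. Thus at most two coordinates occur more than twice. Form a multigraph on the vectors, with one edge for each coordinate that occurs exactly twice. Its degrees are at most two, so its components are paths and cycles. List the components one after another, each in its natural order. At most two edges leave any prefix.
\end{proof}

\section{The Stable Matching Polytope}\label{sec:stable}
We consider three kinds of polyhedra of \emph{size} $N$. The bounds $l$ and $u$ below may be infinite.
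\begin{itemize}
\item[(a)] The perfect matching polytope of a graph with at most $N$ vertices and at most $N$ edges. The graph need not be bipartite or simple.
\item[(b)] A polyhedron $\{y\in\R^N: Dy=b,\ l\le y\le u\}$, where the real matrix $D$ has at most two nonzero entries in each column. This includes capacitated flows and generalised flows.
\item[(c)] A submodular flow polyhedron $\{y: l\le y\le u,\ \partial y(S)\le f(S)\text{ for all }S\subseteq W\}$ of a digraph with at most $N$ nodes and at most $N$ arcs. Here $W$ is the node set, $\partial y(S)$ is the net flow out of $S$, and $f:2^W\to\R\cup\{+\infty\}$ is submodular with $f(\emptyset)=f(W)=0$. Such polyhedra express matroid and polymatroid intersection with linear overhead \cite{schrijver}.
\end{itemize}

\begin{thm}\label{thm:main}
There are instances $G_n$ on $n$ vertices, with strict preference lists of length at most three, such that every polyhedron of type (a), (b) or (c) that expresses $SM(G_n)$ has size $2^{\Omega(n)}$.
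\end{thm}

No instance needs more than $2^{O(n)}$. Indeed, $SM(G)$ has $2^{O(n)}$ vertices \cite{kow}, so it is an image of a simplex with that many vertices, and a simplex is of all three types.

\subsection{The Instance}
Let $k=\lfloor n/(6\Delta)\rfloor$ and $\varepsilon=1/40$, and let $\Gamma=(U,F)$ be the graph of Theorem~\ref{thm:expander}. Define
\[
K_\Gamma=\{(p,q)\in\R^U\times\R^F:\ 0\le q_e\le p_v \text{ for all } v\in e\in F\},\qquad
O_\Gamma=\{(p,q)\in K_\Gamma: p\le 1\}.
\]
By Theorem~\ref{thm:order}, $O_\Gamma$ is the order polytope of the poset in which each edge of $\Gamma$ is preceded by its two ends. It generates the cone $K_\Gamma$.

\begin{lem}\label{lem:instance}
There is an instance $G_n$ on $n$ vertices, with strict lists of length at most three, such that $SM(G_n)$ expresses $O_\Gamma$.
\end{lem}
\begin{proof}
Build a digraph with a node for each $e\in F$, and a node $(v,e)$ and an arc $(v,e)\to e$ for each $v\in e$. For each $v\in U$, join the nodes $(v,e)$ by a directed path. This digraph is acyclic, and all in-degrees and out-degrees are at most two. Replace each node $\rho$ by a gadget with men $a,a'$, women $b,b'$ and lists
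\[
a:\ b\succ *\succ b',\qquad a':\ b'\succ *\succ b,\qquad b:\ a'\succ *\succ a,\qquad b':\ a\succ *\succ a'.
\]
For each arc $\rho\to\rho'$, add a \emph{cross edge} between a woman of $\rho$ and a man of $\rho'$, using each person at most once. It takes the place marked $*$ in both lists. Unused marks are deleted.

A gadget is in state $0$ if it is matched as $\{ab,a'b'\}$, and in state $1$ if it is matched as $\{ab',a'b\}$. The matching with all states $0$ is stable and perfect. All stable matchings cover the same vertices \cite{gusfield}, so they are all perfect. Going through the gadgets in topological order, we see that in a perfect matching the men of each gadget take both of its women. No edge inside a gadget blocks, since either both men or both women have their first choices. The cross edge of $\rho\to\rho'$ blocks exactly when $\rho$ is in state $0$ and $\rho'$ is in state $1$.

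So the stable matchings correspond to the state vectors $z$ with $z_\rho\ge z_{\rho'}$ on all arcs, and $z_\rho$ is the coordinate of the edge $ab'$ of gadget $\rho$. Requiring equality along the path of every $v$ defines a face that projects onto $O_\Gamma$. We have used $12|F|\le n$ vertices, and we add isolated vertices to reach $n$.
\end{proof}

\begin{lem}\label{lem:giant}
If $Z\subseteq U$ and $|Z|\ge3\varepsilon k$, then some component of $\Gamma[Z]$ misses fewer than $\varepsilon k$ vertices of $Z$.
\end{lem}
\begin{proof}
If all components had fewer than $\varepsilon k$ vertices, some union of components would have between $\varepsilon k$ and $2\varepsilon k$ vertices. It would have no edge to the rest of $Z$, contrary to the choice of $\Gamma$. So some component has at least $\varepsilon k$ vertices, and for the same reason the rest of $Z$ has fewer.
\end{proof}

\subsection{Assembling Extreme Rays}
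Let $K$ be a polyhedral cone, and let $p_v$ ($v\in U$) and $q_e$ ($e\in F$) be linear functions on its ambient space that together map $K$ onto $K_\Gamma$. Let $\cL$ be the family of the $O(k)$ functions $p_v$ and $p_v-q_e$, where $v\in e$. They are nonnegative on $K$. For a vector $g$ of the ambient space, let $L(g)=(\ell(g))_{\ell\in\cL}$. A \emph{dictionary} is a finite set $\cW\subseteq\R^{\cL}$ that contains $L(g)$ for every coordinate unit vector $g$.

Fix a dictionary and a vector $d\in K$. A function $\ell\in\cL$ is \emph{tight} if $\ell(d)=0$. A \emph{signature} of a vector $g$ is a linear combination $\varphi$ of at most four members of $\cW$ such that
\[
\varphi_\ell=\ell(g)\quad\text{for every tight }\ell.
\]
Here $g$ need not lie in $K$. Every multiple of a unit vector has a signature, and $0$ is a signature of $d$. We say that $d$ can be \emph{assembled} if it is the last term of a sequence in which every vector has a signature, and is either a multiple of a unit vector or the sum of two earlier vectors. Note that tightness and signatures depend on $d$, while the dictionary does not.

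\begin{lem}\label{lem:key}
If $K$ is generated by vectors that can be assembled, then $|\cW|\ge 2^{\Omega(k)}$.
\end{lem}
\begin{proof}
For $\varphi\in\R^\cL$, let $\varphi_v$ and $\varphi_{v,e}$ be the coordinates that belong to $p_v$ and $p_v-q_e$. Orient each edge of $\Gamma$ arbitrarily. Define linear maps $\alpha:\R^\cL\to\R^U$ and $\beta:\R^\cL\to\R^F$ by
\[
\alpha(\varphi)_v=\varphi_v,\qquad \beta(\varphi)_e=(\varphi_u-\varphi_{u,e})-(\varphi_v-\varphi_{v,e})\quad\text{for }e=uv.
\]
Then $\beta(L(g))=0$ for every $g$. Let $\Sigma$ be the set of linear combinations of at most twelve members of $\cW$.

\emph{Step 1: choosing a ray.} A subspace of $\R^J$ of dimension at most twelve has at most $(|J|+1)^{12}$ different supports. To see this, view the coordinates as linear functions on the subspace. The coordinates that vanish at a given vector are spanned by at most twelve of them, and every coordinate in this span vanishes there. Hence each of $\alpha(\Sigma)$ and $\beta(\Sigma)$ has at most $s=|\cW|^{12}(\Delta k+1)^{12}$ supports. It suffices to reach a contradiction, for large $k$, from the assumption $2s(3/4)^{\varepsilon k}\le1/2$.

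Let $Y$ be a uniformly random subset of $U$. It contains a given set of at least $\varepsilon k$ vertices with probability at most $2^{-\varepsilon k}$. It meets every edge of a given matching of at least $\varepsilon k$ edges with probability at most $(3/4)^{\varepsilon k}$. Also, $|Y|\ge k/3$ with probability $1-o(1)$. The ends of a maximum matching form a vertex cover. So by the union bound there is a set $Y$ with $|Y|\ge k/3$ such that, for all $\varphi\in\Sigma$:
\begin{itemize}
\item[(i)] if $\supp\alpha(\varphi)\subseteq Y$, then $|\supp\alpha(\varphi)|<\varepsilon k$;
\item[(ii)] if every edge of $\supp\beta(\varphi)$ meets $Y$, then fewer than $2\varepsilon k$ vertices cover $\supp\beta(\varphi)$.
\end{itemize}
Let $X$ be the vertex set of the largest component of $\Gamma[Y]$. By Lemma~\ref{lem:giant}, $|X|>k/3-\varepsilon k>12\varepsilon k$. Let $r\in K_\Gamma$ be $1$ on the vertices of $X$ and on the edges inside $X$, and $0$ elsewhere. Since $\Gamma[X]$ is connected, the inequalities of $K_\Gamma$ that hold with equality at $r$ determine $r$ up to a scalar. Thus $r$ spans an extreme ray, and one of the given generators $d$ is mapped to $\lambda r$ with $\lambda>0$. For this $d$, the function $p_v$ is tight when $v\notin X$. The function $p_v-q_e$ is tight when $e$ has both ends in $X$ or neither.

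\emph{Step 2: an invariant.} Let $\varphi$ be a signature of a vector $g$, and let $h=L(g)-\varphi$. Then $h$ vanishes on the tight coordinates, and $\beta(h)=-\beta(\varphi)$. In particular $\supp\alpha(h)\subseteq X$, and $\beta(h)_e=0$ whenever $e$ has no end in $X$. By (ii), a set $Z$ of fewer than $2\varepsilon k$ vertices covers $\supp\beta(h)$. For an edge $e=uv$ inside $X\setminus Z$ we get $0=\beta(h)_e=h_u-h_v$. By Lemma~\ref{lem:giant}, $h_v$ takes one value on all but fewer than $3\varepsilon k$ vertices $v\in X$. Call this value $c(g,\varphi)$.

\emph{Step 3: induction.} We claim that $c(g,\varphi)=0$ for every $g$ in the sequence that assembles $d$ and every signature $\varphi$ of $g$. If $g$ is a multiple of a unit vector, then $h\in\Sigma$, and the claim follows from (i). Otherwise $g=g'+g''$ for earlier vectors with signatures $\varphi',\varphi''$ and corresponding differences $h',h''$. Then
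\[
h-h'-h''=\varphi'+\varphi''-\varphi\in\Sigma ,
\]
and the image of this vector under $\alpha$ is supported in $X$. By (i), $h_v=h'_v+h''_v$ fails at fewer than $\varepsilon k$ vertices. As $|X|>10\varepsilon k$, some $v\in X$ avoids these vertices and the three exceptional sets from Step 2. Therefore $c(g,\varphi)=c(g',\varphi')+c(g'',\varphi'')=0$.

But $0$ is a signature of $d$, and $c(d,0)=\lambda>0$. This is a contradiction.
\end{proof}

We apply this lemma as follows. Suppose that an affine map sends a face $Q'$ of $Q$ onto $O_\Gamma$, and choose $y^0\in Q'$ with image $0$. Then
\begin{equation}\label{eq:cone}
K=\cone(Q'-y^0)
\end{equation}
is a face of $\cone(Q-y^0)$, and the linear part of the map sends $K$ onto $K_\Gamma$. The cone $\cone(Q-y^0)$ is described by the homogeneous versions of the constraints of $Q$ that hold with equality at $y^0$.

\subsection{Generalised and Submodular Flows}
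\begin{lem}\label{lem:flows}
A polyhedron of type (b) or (c) that expresses $O_\Gamma$ has size $N\ge2^{\Omega(k)}$.
\end{lem}
\begin{proof}
We first reduce (c) to (b). The sets $S$ with $\partial y^0(S)=f(S)$ form a ring of sets containing $\emptyset$ and $W$. Draw an auxiliary arc $i\to j$ if every member of the ring that contains $i$ also contains $j$. The members of the ring are then exactly the sets that no auxiliary arc leaves. By Gale's feasibility theorem (see \cite{schrijver}), $\partial y(S)\le0$ holds for all these sets if and only if $\partial y=\partial y'$ for some nonnegative flow $y'$ on the auxiliary arcs. So $\cone(Q-y^0)$ is a projection of a cone of type (b) in at most $N+N^2$ variables $(y,y')$. We replace $K$ by its preimage, which is a face of that cone.

In both cases we may now delete the variables fixed to zero, negate the nonpositive ones and split the free ones. So we may assume that $K=\{y\ge0: Dy=0\}$, where $D$ has $O(N^2)$ rows and columns and at most two nonzero entries per column. By Farkas' lemma, every $\ell\in\cL$ can be written as
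\[
\ell(y)=\sum_j\mu_{\ell,j}(Dy)_j+\nu_\ell\cdot y,\qquad\nu_\ell\ge0.
\]
Let $\cW$ consist of the images under $L$ of the unit vectors, and of the vector $(\mu_{\ell,j})_{\ell\in\cL}$ for each row $j$. Then $|\cW|=O(N^2)$.

Let $d$ span an extreme ray of $K$. The columns in its support are minimally dependent, and we order them by Lemma~\ref{lem:circuit}. Let $g$ be the restriction of $d$ to a prefix. Since $Dd=0$, the vector $Dg$ has at most four nonzero entries. If $\ell$ is tight, then $\nu_\ell$ vanishes on the support of $d$, so $\ell(g)=\sum_j\mu_{\ell,j}(Dg)_j$. Hence every prefix has a signature, and $d$ can be assembled one coordinate at a time. Lemma~\ref{lem:key} completes the proof.
\end{proof}

\subsection{Non-bipartite Matchings}
For perfect matchings the generators are alternating cycles. We can no longer add one edge at a time, because a subpath may cross many odd sets, and its contribution to each has a sign that its endpoints do not determine. The remedy is a parity rule: when two odd sets cross on the cycle, the sign of one determines the sign of the other.

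\begin{lem}\label{lem:matchings}
A polyhedron of type (a) that expresses $O_\Gamma$ has size $N\ge2^{\Omega(k)}$.
\end{lem}
\begin{proof}
Since $0$ is a vertex of $O_\Gamma$, we may take $y^0=\chi^{M_0}$ in \eqref{eq:cone}, where $M_0$ is a perfect matching. Suppose that $\chi^M\in Q'$ and that $C$ is a cycle of $M\oplus M_0$. Then $\chi^M+\chi^{M_0}=\chi^{M\oplus C}+\chi^{M_0\oplus C}$, so $\chi^{M_0\oplus C}$ lies in the face $Q'$. Hence $K$ is generated by vectors of the form $\chi^{M_0\oplus C}-\chi^{M_0}$, where $C$ is a single alternating cycle.

\emph{Step 1: the dictionary.} By Theorem~\ref{thm:edmonds}, $K$ is described by $y_f\ge0$ for the edges $f\notin M_0$, and $y(\delta(S))\ge0$ for the odd sets $S$ with $|M_0\cap\delta(S)|=1$, with some of these constraints turned into equations. The constraints with $|S|=1$ are all equations. By Farkas' lemma and Carath\'eodory's theorem, every $\ell\in\cL$ can be written as
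\begin{equation}\label{eq:dual}
\ell(y)=\sum_f\nu_{\ell,f}\,y_f+\sum_S\mu_{\ell,S}\,y(\delta(S)),
\end{equation}
where the sums run over these constraints, at most $N$ coefficients are nonzero, and every summand is nonnegative on $K$. Let $\cS$ consist of all singletons and all sets $S$ with $\mu_{\ell,S}\ne0$ for some $\ell$. Then $|\cS|=O(kN)$.

A \emph{guard} is a tuple $(T,\sigma,u,u')$, where $T\in\cS$, $\sigma=\pm1$, and $u,u'$ are vertices. Given a list of at most three guards and a set $S\in\cS$, find the first guard for which $S$ contains exactly one of $u,u'$, and put $\hat\sigma(S)=-\sigma\cdot(-1)^{|S\cap T|}$. Put $\hat\sigma(S)=0$ if there is no such guard. For every such list and all vertices $w,w'$, we place in $\cW$ the vector with coordinates
\begin{equation}\label{eq:word}
\sum_{S\in\cS}\mu_{\ell,S}\,\hat\sigma(S)\,\bigl(\mathbf 1_S(w')-\mathbf 1_S(w)\bigr),\qquad\ell\in\cL .
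\end{equation}
We also add the images under $L$ of the unit vectors. The size of $\cW$ is polynomial in $k$ and $N$. By Lemma~\ref{lem:key}, it remains to assemble each generator $d=\chi^{M_0\oplus C}-\chi^{M_0}$ of $K$.

\emph{Step 2: the parity rule.} Write $C$ as $w_0,w_1,\dots,w_t=w_0$, with edges $f_i=w_{i-1}w_i$ and $d(f_i)=(-1)^i$. The length $t$ is even. Call $S\in\cS$ \emph{active} if $d(\delta(S))=0$ and $C$ meets $\delta(S)$. In that case each of $M_0$ and $M_0\oplus C$ has exactly one edge in $\delta(S)$. A cycle meets a cut an even number of times, so these two edges are distinct and lie on $C$. Thus $C$ enters $S$ once, by an edge $f_{\ein(S)}$, and leaves it once, by an edge $f_{\eout(S)}$. Moreover, no edge of $M_0\setminus C$ lies in $\delta(S)$.

We call the indices $\ein(S)$ and $\eout(S)$ the \emph{ends} of $S$. They have opposite parity. Put $\sigma(S)=(-1)^{\ein(S)}$. If the ends are $i<j$, the \emph{span} of $S$ is the interval $\{i+1,\dots,j\}$.

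For any interval $I=\{i+1,\dots,j\}$, let $d_I$ be the restriction of $d$ to the edges with indices in $I$. These edges lead from $w_i$ to $w_j$. So an active set $S$ has exactly one end in $I$ if and only if it contains exactly one of $w_i,w_j$, and
\begin{equation}\label{eq:piece}
d_I(\delta(S))=\sigma(S)\bigl(\mathbf 1_S(w_j)-\mathbf 1_S(w_i)\bigr).
\end{equation}

Let $S$ and $T$ be active, and suppose that $S$ has exactly one end in the span of $T$. Equivalently, $S$ contains exactly one of $w_{\ein(T)}$ and $w_{\eout(T)}$. We claim that
\begin{equation}\label{eq:parity}
\sigma(S)=-\sigma(T)\,(-1)^{|S\cap T|}.
\end{equation}
If $S$ contains $w_{\ein(T)}$, then the vertices of $S\cap T$ on $C$ run cyclically from $w_{\ein(T)}$ up to, but excluding, $w_{\eout(S)}$. Otherwise they run from $w_{\ein(S)}$ up to, but excluding, $w_{\eout(T)}$, and there may be none. In both cases their number is congruent to $\ein(S)+\ein(T)+1$ modulo $2$. The other vertices of $S\cap T$ are paired by $M_0\setminus C$, which crosses neither $S$ nor $T$. This proves \eqref{eq:parity}.

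Say that an interval $I$ is \emph{guarded} by a family of active sets if every active set with exactly one end in $I$ has exactly one end in the span of some member of the family. We show that if $I=\{i+1,\dots,j\}$ is guarded by at most three sets $T$, then $d_I$ has a signature. Take the vector \eqref{eq:word} with $w=w_i$, $w'=w_j$ and the guards $(T,\sigma(T),w_{\ein(T)},w_{\eout(T)})$. Let $\ell$ be tight. Then every summand of \eqref{eq:dual} vanishes at $d$. So $\nu_{\ell,f}=0$ on $C$, and every $S$ with $\mu_{\ell,S}\neq0$ is either active or not crossed by $C$. If such a set contains both or neither of $w_i,w_j$, it contributes zero to both $\ell(d_I)$ and \eqref{eq:word}. Otherwise it is active and has exactly one end in $I$. Then $\hat\sigma(S)=\sigma(S)$ by \eqref{eq:parity}, and the two contributions agree by \eqref{eq:piece}.

\emph{Step 3: the assembly.} Every singleton on $C$ is active. Hence $\{2\},\dots,\{t\}$ are spans, and so is $\{2,\dots,t\}$, the span of $\{w_t\}$. No span contains $1$. Call a nonempty interval \emph{basic} if it is a span or the set difference of two spans. A basic interval is guarded by the one or two sets that define it, because two indices that lie in the same defining spans are both inside it or both outside it.

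We show by induction on $|I|$ that, for basic $I$, the vector $d_I$ can be built from multiples of unit vectors by additions in which all vectors have signatures. This is clear if $|I|=1$. Otherwise let $J_1,\dots,J_s$ be the maximal spans among those properly contained in $I$, listed from left to right. Their left endpoints increase strictly, as do their right endpoints, and they cover $I$. Hence $I_h=J_1\cup\dots\cup J_h$ is a prefix of $I$, and $I_s=I$. The intervals $I_1=J_1$ and $I_h\setminus I_{h-1}=J_h\setminus J_{h-1}$ are basic and shorter than $I$, so the induction hypothesis applies to them.

It remains to give each partial sum $d_{I_h}$ a signature. We claim that $I_h$ is guarded by the at most two sets that define $I$, together with a set whose span is $J_h$. Let an active set have ends $i<j$, exactly one of which is in $I_h$. If exactly one is in $I$, we are done. Otherwise $i\in I_h$ and $j\in I\setminus I_h$, and the span $\{i+1,\dots,j\}$ is properly contained in $I$. If $i\notin J_h$, this span properly contains $J_h$, contrary to maximality. So $i\in J_h$ and $j\notin J_h$, which proves the claim.

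Finally, $d=d_{\{1\}}+d_{\{2,\dots,t\}}$, so $d$ can be assembled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:instance}, a polyhedron that expresses $SM(G_n)$ also expresses $O_\Gamma$. Since $k=\Omega(n)$, the theorem follows from Lemmas~\ref{lem:flows} and~\ref{lem:matchings}.
\end{proof}

\subsection{Counting Stable Matchings}
Approximately counting stable matchings is equivalent to approximately counting independent sets in bipartite graphs \cite{cgm}. Since the permanent can be approximated \cite{jsv}, it is natural to look for gadgets that turn one count into the other. A polynomial is a \emph{monotone projection} of another if it arises by replacing each variable with a variable or a nonnegative constant.

\begin{cor}
If the polynomial $\sum_M\prod_{e\in M}x_e$, summed over the stable matchings of $G_n$, is a monotone projection of the perfect matching polynomial of a graph with $N$ edges, then $N\ge2^{\Omega(n)}$.
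\end{cor}
\begin{proof}
If a polynomial with nonnegative coefficients has another as a monotone projection, then the Newton polytope of the first expresses that of the second \cite[Lemma 3.1]{grochow}. Here the two polytopes are a perfect matching polytope and $SM(G_n)$.
\end{proof}

\section{The Strongly Stable Matching Polytope}\label{sec:strong}
Let $G=K_{n,n}$, and let every list be a single tie. A perfect matching is strongly stable because nobody can gain. Any other matching is blocked by two unmatched vertices. So $SSM(G)$ is the \emph{assignment polytope} $P_n$, the convex hull of the perfect matchings of $K_{n,n}$. It is of types (a) and (b), with size $O(n^2)$.

\begin{thm}\label{thm:tvpi}
Let $Q$ be described by $N$ linear inequalities with real coefficients, each involving at most two variables. If $Q$ expresses $P_n$, then $N\ge2^{\Omega(\sqrt n)}$.
\end{thm}

Here an equation counts as two inequalities. We use the following game. Alice holds a perfect matching $M$ of $K_{n,n}$. Bob holds sets $S\subseteq A$ and $T\subseteq B$ with $|S|=|T|+1$. Bob must find an edge of $M$ in $S\times(B\setminus T)$.

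\begin{lem}\label{lem:protocol}
Under the hypothesis of Theorem~\ref{thm:tvpi}, the game has a deterministic protocol with $O(\log^2(nN))$ bits.
\end{lem}
\begin{proof}
Passing to a face at most doubles $N$. So assume that $Q=\{z: s_i(z)\ge0,\ 1\le i\le N\}$, where each $s_i$ is affine in at most two variables, and that affine functions $x_e$ map $Q$ onto $P_n$. For $n\ge2$ the minimum of $x_e$ on $Q$ is zero. By Farkas' lemma, $x_e=\sum_i\lambda_{e,i}s_i$ identically, with $\lambda_{e,i}\ge0$. For each perfect matching $M$, fix a point $z^M\in Q$ with image $\chi^M$.

\emph{Step 1: Bob's certificate.} Let $E^+=S\times(B\setminus T)$ and $E^-=(A\setminus S)\times T$. The function $x(E^+)-x(E^-)-1$ vanishes on $Q$. It is therefore a linear combination of those $s_i$ that vanish on all of $Q$. This gives an identity $1=\sum_\tau t_\tau$ with at most $R=N(n^2+1)$ terms. Each term is $\lambda_{e,i}s_i$ with $e\in E^+$, or $-\lambda_{e,i}s_i$ with $e\in E^-$, or a multiple of some $s_i$ that vanishes on $Q$. Also, $\sum_\tau|t_\tau|\le n$ on $Q$. A term that is positive at $z^M$ must be of the first kind, and then its edge $e$ lies in $M\cap E^+$. So Bob only has to find such a term.

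Consider the cone of vectors $\theta\ge0$ for which $\sum_\tau\theta_\tau t_\tau$ has zero linear part. The all-ones vector lies in it, and is a sum of at most $R$ vectors on extreme rays. One of these satisfies $0\le\theta\le1$ and $\sum_\tau\theta_\tau t_\tau=\gamma$ for a constant $\gamma\ge1/R$. The linear parts of the $r\le R$ terms in its support are minimally dependent. Order them by Lemma~\ref{lem:circuit}, and let $H_j$ be the sum of the first $j$ functions $\theta_\tau t_\tau$. Then $H_0=0$ and $H_r=\gamma$. Each $H_j$ depends on at most four variables, and $|H_j|\le n$ on $Q$.

\emph{Step 2: evaluating a partial sum.} Bob can learn $H_j(z^M)$ to within $\eta=1/(3R^2)$ using $O(\log(nN))$ bits, however large the coefficients are. He names the variables of $H_j$, among the at most $2N$ that occur in the system. Project all the points $z^{M'}$ onto these variables. In advance, the players have fixed a simplex with vertices among the projected points that has maximum volume in their affine hull. It has at most five vertices. The barycentric coordinates of a projected point are, up to sign, ratios of volumes, so they lie in $[-1,1]$. Alice sends those of her point to within $\eta/(5n)$. Bob knows the values of the affine function $H_j$ at the vertices, and they are at most $n$ in absolute value. He obtains an estimate $\hat H_j$ with error at most $\eta$.

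\emph{Step 3: binary search.} Put $\hat H_0=0$ and $\hat H_r=\gamma$. Bob maintains $i<j$ with $\hat H_j-\hat H_i\ge(j-i)\gamma/r$. After he evaluates the midpoint, one of the two halves has the same property. After at most $\lceil\log R\rceil$ evaluations he reaches $j=i+1$. Then $H_j(z^M)-H_{j-1}(z^M)\ge1/R^2-2\eta>0$, so the $j$th term is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tvpi}]
We recall the argument of Raz and Wigderson \cite{rw} that the game needs $\Omega(n)$ bits. Let $k=\lfloor(n-1)/2\rfloor$, and let Alice and Bob hold $X,Y\subseteq\{1,\dots,k\}$. Use men $a_0,a_i,a_i'$ and women $b_0,b_i,b_i'$ for $1\le i\le k$. Alice's matching contains $a_0b_0$, the edges $a_ib_i,a'_ib'_i$ for $i\notin X$, and the edges $a_ib'_i,a'_ib_i$ for $i\in X$. If $n$ is even, it also contains the one remaining pair. Bob takes $S=\{a_0\}\cup\{a_i:i\in Y\}$ and $T=\{b_i:i\in Y\}$. The valid answers are $a_0b_0$ and the edges $a_ib'_i$ with $i\in X\cap Y$.

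The players relabel both sides by shared uniformly random permutations and then play the game. If $X\cap Y=\emptyset$, the answer is the image of $a_0b_0$. If $i\in X\cap Y$, then exchanging $a_0$ with $a_i$ and $b_0$ with $b_i'$ preserves $M$, $S$ and $T$. So the images of $a_0b_0$ and $a_ib_i'$ are equally likely answers, and the first has probability at most $1/2$. Two independent runs decide disjointness with error at most $1/4$. Theorem~\ref{thm:disj} and Lemma~\ref{lem:protocol} now give $\log^2(nN)=\Omega(n)$.
\end{proof}

\begin{cor}
If the stable or super-stable matching polytope of an instance with $m$ edges expresses $P_n$, then $m\ge2^{\Omega(\sqrt n)}$.
\end{cor}
\begin{proof}
By Theorems~\ref{thm:rot} and~\ref{thm:order}, that polytope is an affine image of an order polytope with $O(m^2)$ inequalities, each in at most two variables.
\end{proof}

In the same way, $SM(G_n)$ is expressed by a system of polynomial size with two variables per inequality. So Theorems~\ref{thm:main} and~\ref{thm:tvpi} separate systems with two nonzero entries per row from those with two per column, in both directions.

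\subsection{Rotation Poset}
A projection may send some closed subsets to fractional points. We get a tight bound when this is not allowed. A \emph{rotation system} on $K_{n,n}$ is a finite poset $\Pi$ with vectors $x^0$ and $d_\rho$, $\rho\in\Pi$, such that for every closed $I$ the vector $x^0+\sum_{\rho\in I}d_\rho$ is the incidence vector of a perfect matching $M(I)$. We say that the system \emph{generates} these matchings. A rotation may consist of several cycles, an edge may be added and removed many times, and different closed subsets may give the same matching.

\begin{lem}\label{lem:count}
A rotation system on $K_{n,n}$ with $N$ elements generates at most $2\,(128\log(N+2))^n$ different matchings.
\end{lem}
\begin{proof}
Each $d_\rho$ is the difference of the incidence vectors of two perfect matchings. Say that $\rho$ \emph{moves} a vertex $v$ if $d_\rho$ is nonzero on $\delta(v)$. Suppose that incomparable elements $\rho,\rho'$ both move $v$, and let $I$ be the set of all their strict predecessors. Both remove the edge of $M(I)$ at $v$, so $I\cup\{\rho,\rho'\}$ gives a vector with a negative entry. This is impossible, and hence the elements that move $v$ form a chain $C_v$. The \emph{position} $|I\cap C_v|$ of $v$ in a closed set $I$ determines both $I\cap C_v$ and the partner of $v$.

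Let $R\subseteq B$. Divide the positions of a man $a$ into \emph{blocks}: each position with a partner in $R$ is a block, and so is each maximal interval of the other positions. An element of $C_a$ that takes $a$ from one block to the next moves a woman of $R$. Therefore the positions of the women of $R$ determine the block of every man. Let $k_a(I,R)$ be the number of different partners in the block that contains the position of $a$ in $I$.

Put each woman in $R$ independently with probability $p=1/\log(N+2)$, and fix $I$. Walk from the position of $a$ in one direction. The $i$th new partner is reached within the block only if the first $i$ new partners are all outside $R$. Hence
\[
\mathbb E\,k_a(I,R)\le1+2\sum_{i\ge1}(1-p)^i\le 2/p .
\]
By Markov's inequality, with probability at least $1/2$ we have both $|R|\le4pn$ and $\sum_a k_a(I,R)\le8n/p$.

Choose one closed set for each generated matching. By averaging, some $R$ satisfies both inequalities for at least half of the chosen sets. Group these sets by the positions of the women of $R$. There are at most $(N+1)^{4pn}\le16^n$ groups. All sets in a group have the same blocks, so a group gives at most $\prod_a k_a(I,R)\le(8/p)^n$ matchings.
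\end{proof}

\begin{thm}\label{thm:poset}
The smallest rotation system that generates all strongly stable matchings of $K_{n,n}$ under complete indifference has $2^{\Theta(n)}$ elements.
\end{thm}
\begin{proof}
There are $n!\ge(n/e)^n$ such matchings, so Lemma~\ref{lem:count} gives $\log(N+2)\ge n/(256e)$.

For the upper bound we follow the Laplace expansion of the permanent. The disjoint union of two systems on disjoint vertex sets generates all unions of a matching of one with a matching of the other. Given two systems on the same vertex set, place all of the first below a new element and all of the second above it. Let the new element turn the matching of the whole first poset into the matching of the empty subset of the second. The result generates the union of the two families.

We show by induction that fewer than $8^n$ elements suffice. For $n=1$ none are needed. For $n\ge2$ there are at most $2^{n-1}$ choices for the set of partners of the first $\lfloor n/2\rfloor$ men. Each choice needs at most $2\cdot8^{\lceil n/2\rceil}-2$ elements, and one more joins it to the next. The total is less than $2^n8^{\lceil n/2\rceil}\le8^n$.
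\end{proof}

Thus the passage to equivalence classes in \cite{kpg} is necessary: Theorem~\ref{thm:rot} has no analogue of subexponential size for strongly stable matchings.

\subsection{The Weakly Stable Matching Polytope}
For completeness we record, by a routine reduction, that weak stability has no compact linear formulation at all. G\"o\"os, Jain and Watson \cite{gjw} gave graphs on $k$ vertices whose independent set polytopes need $2^{\Omega(k/\log k)}$ inequalities in every extended formulation.

\begin{cor}
There are instances $G$ with ties, on $4k$ vertices, such that every polyhedron that expresses $WSM(G)$ needs $2^{\Omega(k/\log k)}$ inequalities.
\end{cor}
\begin{proof}
Replace each vertex $u$ of such a graph by a complete bipartite gadget with men $a_u,a'_u$ and women $b_u,b'_u$. Let $a'_u$ and $b_u$ be indifferent, and give the other two the lists $a_u:b_u\succ*\succ b'_u$ and $b'_u:a'_u\succ*\succ a_u$. For adjacent $u,v$, add a cross edge $a_ub'_v$, placed in the ties marked $*$. A weakly stable matching without cross edges is perfect on each gadget. No edge inside a gadget blocks such a perfect matching, and $a_ub'_v$ blocks it exactly when it contains both $a_ub'_u$ and $a_vb'_v$. So a face of $WSM(G)$ projects onto the independent set polytope.
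\end{proof}

The three notions of stability therefore form a strict hierarchy. Super-stable matchings always have a small rotation poset and a small linear description. Strongly stable matchings always have the second but not always the first, and weakly stable matchings may have neither.

\end{document}
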